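# A sharp factorial barrier for mixture-weight recycling of Gaussian proposals under quasi-Monte Carlo sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified Adaptive Multiple Importance Sampling (MAMIS) recycles all its samples through mixture weights. Chen, Du, Wang and He gave an $\mathcal O(N^{-1+\epsilon})$ bound on its root mean square error (RMSE) under randomized quasi-Monte Carlo (RQMC) sampling, where $N$ is the batch size and the constant depends on the dimension $d$. We determine how far this dependence can be improved for Gaussian location proposals with means in a fixed ball and a fixed number $T\ge2$ of equal batches. Over Gaussian targets and exponential integrands, the worst-case RMSE is at least $C^{-d}N^{-1/2-\epsilon}$ whenever $N\le C^{-d}d^{d/2}$. This holds for every scheme with conditionally uniform points that does not depend on the integrand and whose first batch does not depend on the target. Scrambled Niederreiter–Xing nets show that the threshold is sharp, and that the best constant in front of $N^{-1+\epsilon}$ is $d^{(1-2\epsilon)d/4+o(d)}$ for $0<\epsilon\le1/2$. The factorial is caused by the mixture weights. On the same nets, probit weights that never exceed $eT$ times the mixture weights achieve the RMSE $C^dN^{-1+\epsilon}$.

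**Key words.** adaptive importance sampling, quasi-Monte Carlo, lower bounds, curse of dimensionality

## 1. Introduction

Importance sampling (IS) estimates an integral by drawing from a proposal density and correcting with the ratio of the target to the proposal. Adaptive IS learns the proposal in stages, and must then decide what to do with the early samples. The Adaptive Multiple Importance Sampling of Cornuet et al. [4] keeps them all and divides the target by the mixture of all proposals used. These are the deterministic mixture, or balance heuristic, weights of [14, 17]. Marin et al. [8] introduced the modified version MAMIS, in which each parameter is learned from the latest batch and the mixture weights enter only the final estimate.

Chen et al. [3] combined MAMIS with RQMC sampling. Under a growth condition from Ouyang et al. [10], their main theorem bounds the RMSE by $\mathcal O(N^{-1+\epsilon})$, compared with the Monte Carlo (MC) rate $N^{-1/2}$. The constant depends on $d$ in an unspecified way. The RQMC estimate behind it contains the factor $(\log N)^{3d/2-1}$, so it promises a gain over MC only when $N$ is of factorial size in $d$.

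There are reasons to suspect that such factors are artifacts of the analysis. Owen and Pan [13] proved that high powers of $\log N$ are needed for some integrands, but found no explicit example. Hoyt and Owen [7] showed that Lipschitz ridge functions have bounded mean dimension, and the mixture weight of two Gaussians with a common covariance is such a function. On the other hand, Grittmann et al. [5] observed in rendering that the balance heuristic can waste the benefit of stratification. The curse of dimensionality proved by Hinrichs et al. [6] concerns deterministic algorithms on large smoothness classes, and says nothing about a Gaussian target with an unknown mean. We know of no earlier lower bound on the dimension dependence of MAMIS.

We prove three results, all for Gaussian location proposals with means in a fixed ball and a fixed number of equal batches. First, for Gaussian targets and exponential integrands, and for $N=d^{\alpha d}$ with $0<\alpha<1/2$, no RQMC scheme in the sense of Definition 2.1 lets MAMIS improve on the MC exponent. Second, we give dimension-explicit upper bounds under a growth condition. They show that the MC exponent is beaten for every $\alpha>1/2$, they identify the optimal constant in the bound of [3], and they show that another choice of recycling weights removes the factorial. Third, for at least three batches and a large enough ball, the loss already occurs for scrambled nets and the integrand $1$.

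Section 2 describes the estimators and the RQMC tools. Section 3 states and proves the lower bound, and section 4 gives the upper bounds. Section 5 treats the constant integrand, and section 6 concludes. One RQMC estimate is proved in the appendix.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_n$ for the $L^n$ norm of a random variable, and $\|\cdot\|=\|\cdot\|_2$. The constant $C\ge1$ may change from line to line. It may depend on the parameters held fixed in a statement, such as $T,\rho,\beta,\epsilon$, but never on $d$ or $N$.

### 2.1. MAMIS and other recycling weights

Let $p$ be a probability density on $\mathbb R^d$. The goal is to estimate $I=\int\psi p\,dx$. Let $q_\theta$ be the density of $\mathcal N(\theta,I_d)$, and let $\Theta=\{\theta:|\theta|\le\rho\}$. As in [3, 8], the desired parameter is $\theta^*=\int hp\,dx\in\Theta$ for a known function $h$.

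Start from $\hat\theta_1=0$. For $t=1,\dots,T$, take points $u_1^t,\dots,u_N^t\in(0,1)^d$ and set

$$X_i^t=\hat\theta_t+\Phi^{-1}(u_i^t),\qquad \hat\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\frac1N\sum_{i=1}^N\frac{ph}{q_{\hat\theta_t}}(X_i^t)\Big).$$

Here $\Phi^{-1}$ is the standard normal quantile function, applied componentwise. The projection enforces $\hat\theta_t\in\Theta$, which is implicit in [3].

Put $a_l(x)=\log(q_{\hat\theta_l}/q_0)(x)=\hat\theta_l\cdot x-|\hat\theta_l|^2/2$ and $a=(a_1,\dots,a_T)$. Following [17], nonnegative functions $W_1,\dots,W_T$ with sum one define the estimator

$$\widehat\Pi(\psi)=\sum_{t=1}^T\frac1N\sum_{i=1}^N W_t\big(a(X_i^t)\big)\frac{p\psi}{q_{\hat\theta_t}}(X_i^t).$$

We compare the *mixture*, *flat* and *probit* weights

$$W_t^{\rm mix}(a)=\frac{e^{a_t}}{\sum_le^{a_l}},\qquad W_t^{\rm flat}(a)=\frac1T,\qquad W_t^{\rm pr}(a)=\mathbb P\Big(a_t+G_t=\max_l(a_l+G_l)\Big),$$

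where $G_1,\dots,G_T$ are independent standard normal variables. The mixture weights give exactly the MAMIS estimator. Flat weights are studied in [15].

The probit weights are the classical probit choice probabilities, of which the mixture weights are the logit counterpart [16]. Each is a one-dimensional integral. Markov's inequality gives $W_t^{\rm pr}(a)\le e^{a_t-a_l}\,\mathbb Ee^{G_t-G_l}$ for every $l$, so

$$W_t^{\rm pr}\le eT\,W_t^{\rm mix}.\tag{2.1}$$

Hence, as with mixture weights, all importance weights are bounded as soon as one proposal dominates a multiple of the target.

Define the error of batch $t$ by

$$\nu_t(f)=\frac1N\sum_{i=1}^Nf(X_i^t)-\int fq_{\hat\theta_t}\,dx .$$

Since $\sum_tW_t=1$, the total error is

$$\mathcal E(\psi):=\widehat\Pi(\psi)-I=\sum_{t=1}^T\nu_t\Big(W_t(a)\frac{p\psi}{q_{\hat\theta_t}}\Big).\tag{2.2}$$

### 2.2. Randomized quasi-Monte Carlo sampling

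**Definition 2.1.** A sampling scheme is *admissible* if

- each $u_i^t$ is uniform on $(0,1)^d$ conditionally on the earlier batches,
- the scheme does not depend on $\psi$, and
- the law of the first batch does not depend on $p$.

The dependence within a batch is arbitrary. Scrambled nets, shifted lattices and antithetic points are all admissible. Batches after the first may even be designed with full knowledge of $p$.

If the functions $f_t$ are determined by the batches before $t$, then the $\nu_t(f_t)$ are martingale differences. When they are square integrable,

$$\Big\|\sum_t\nu_t(f_t)\Big\|^2=\sum_t\|\nu_t(f_t)\|^2.\tag{2.3}$$

For the upper bounds we use *net sampling*. This means that $N=2^m$ and the batches are independent nested uniform scramblings of a $(t_0,m,d)$-net in base 2, with $t_0\le c_*d$ for a fixed $c_*$. Niederreiter and Xing [9] constructed such nets for all $m$ and $d$ with an absolute constant $c_*$. Owen [12] proved that, for every $F\in L^2$, the average of $F$ over a scrambled $(t_0,m,d)$-net in base 2 has variance at most

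$$2^{t_0}3^dN^{-1}\|F\|_{L^2}^2 .\tag{2.4}$$

### 2.3. Growth condition and a dimension-explicit RQMC bound

For $\mathfrak u\subseteq\{1,\dots,d\}$, let $\partial^{\mathfrak u}$ differentiate once in each coordinate of $\mathfrak u$. Our upper bounds use the following version of the growth condition in [3, 10].

**Assumption 2.2.** There are constants $B,M>0$, $0<k<2$ and $\kappa\ge0$ such that, for all $f\in\{\psi,h_1,\dots,h_d\}$, $\theta\in\Theta$ and $\mathfrak u$, the derivative below is continuous and

$$\big|\partial^{\mathfrak u}(pf/q_\theta)(x)\big|\le B^d\exp\{M|x|^k-\kappa|x|^2/2\}.$$

The case $\kappa=0$ is the growth allowed in [3], while $\kappa>0$ describes targets with lighter tails than the proposals. Let

$$\|f\|_{S_\gamma}^2=\sum_{\mathfrak u}\int|\partial^{\mathfrak u}f(z)|^2e^{\gamma|z|^2}dz .$$

**Lemma 2.3.** *Let $\gamma\in\mathbb R$ and $1/2\le r<\min\{3/2,1+\gamma\}$. Suppose that all $\partial^{\mathfrak u}f$ are continuous, and let $\xi\in\mathbb R^d$. One batch of net sampling estimates the standard Gaussian integral of $e^{\mathrm i\xi\cdot z}f(z)$ with RMSE at most*

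$$C^dN^{-r}\big(1+|\xi|/\sqrt d\big)^{(r-1/2)d}\,\|f\|_{S_\gamma}.$$

The proof is given in Appendix A.

### 2.4. An auxiliary estimator

The auxiliary estimator of [3] replaces the whole mixture by $q_{\theta^*}$. For fixed $T$, however, the initial proposal keeps the share $1/T$ of the mixture. We therefore replace only $\hat\theta_2,\dots,\hat\theta_T$ by $\theta^*$, and only inside $W_t$. Put

$$V_t(y)=W_t(0,y,\dots,y),\qquad y^*(x)=\theta^*\cdot x-\tfrac12|\theta^*|^2,\qquad \Delta=\max_{2\le t\le T}|\hat\theta_t-\theta^*|,$$

and define the auxiliary error

$$\mathcal E^\circ(\psi)=\sum_{t=1}^T\nu_t\Big(V_t(y^*)\frac{p\psi}{q_{\hat\theta_t}}\Big).\tag{2.5}$$

The identity (2.3) applies to this sum.

**Lemma 2.4.** *For each of the three weights, every admissible scheme and every $n\ge2$,*

$$\|\mathcal E(\psi)-\mathcal E^\circ(\psi)\|\le C\,\|\Delta\|^{1-1/n}\Lambda_n,\qquad \Lambda_n=\sup_{\theta\in\Theta}\Big\|(\rho+|x|)\frac{p\psi}{q_\theta}\Big\|_{L^{2n}(q_\theta)},$$

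*where $C$ depends only on $T$ and $\rho$.*

*Proof.* Each $W_t$ is Lipschitz; for the probit weights this holds because they are Gaussian convolutions of indicators. Also $a_1=0$, and $|a_l(x)-y^*(x)|\le\Delta(\rho+|x|)$ for $l\ge2$. Hence $|\mathcal E-\mathcal E^\circ|\le C\Delta Y$, where $Y$ is the sum over $t$ of the batch mean and the $q_{\hat\theta_t}$-integral of $(\rho+|x|)|p\psi|/q_{\hat\theta_t}$.

Conditional uniformity and Minkowski's inequality give $\|Y\|_{2n}\le2T\Lambda_n$. Since $\Delta\le2\rho$, Hölder's inequality gives

$$\|\Delta Y\|\le\|\Delta\|_{2n/(n-1)}\|Y\|_{2n}\le(2\rho)^{1/n}\|\Delta\|^{1-1/n}\|Y\|_{2n}.\qquad\square$$

## 3. Lower bound for the RQMC-based MAMIS estimator

Fix $T\ge2$, $\rho>0$ and $\beta\ge1$. We consider the *Gaussian problems*

$$p=\mathcal N(\mu,\beta^{-1}I_d),\ \ |\mu|\le\rho,\qquad h(x)=x,\qquad \psi_v(x)=e^{v\cdot x},\ \ v\in\mathbb C^d,\ |v|\le1 .$$

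Thus $\theta^*=\mu$. Using the real and imaginary parts of $\psi_v$ instead changes the worst-case error by a factor of at most $\sqrt2$. For MAMIS with a given admissible scheme, define

$$\mathcal R=\sup_{|\mu|\le\rho,\ |v|\le1}\|\mathcal E(\psi_v)\|,$$

and let $\mathcal R^*(N,d)$ be the infimum of $\mathcal R$ over all admissible schemes. Write $s_T=\sqrt{2\log(T-1)}$. We state the main result first and prove it in the three subsections that follow.

**Theorem 3.1.** *For every $\epsilon>0$ there is a constant $C=C(T,\rho,\beta,\epsilon)$ such that*

$$\mathcal R^*(N,d)\ge C^{-d}N^{-1/2-\epsilon}\qquad\text{whenever}\quad N\le C^{-d}d^{d/2}.$$

*If $T\ge3$ and $\rho\ge s_T$, this also holds with $\epsilon=0$.*

Together with the upper bound of section 4, this gives the following sharp statements.

**Corollary 3.2.** *Let $\bar r=\min\{3/2,\beta\}$, let $N$ range over powers of two, and let $d\to\infty$.*

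*(a) If $\log N/(d\log d)\to\alpha\in(0,\infty)$, then*

$$\mathcal R^*=N^{-\frac12+o(1)}\quad\text{for }\alpha<\tfrac12,\qquad \mathcal R^*\le N^{-\frac12-(\bar r-\frac12)(1-\frac1{2\alpha})+o(1)}\quad\text{for }\alpha>\tfrac12 .$$

*(b) For every $r\in[1/2,\bar r)$,*

$$\sup_N N^r\,\mathcal R^*(N,d)=d^{(2r-1)d/4+o(d)}.$$

*If $T\ge3$ and $\rho\ge s_T$, the supremum is within a factor $C^d$ of $d^{(2r-1)d/4}$.*

**Remark 3.3.** For $\beta>2$, the real and imaginary parts of the Gaussian problems satisfy all hypotheses of [3, Theorem 3.2]. Indeed, $q_\theta(x)$ is bounded and uniformly Lipschitz in $\theta$, and $\inf_\Theta q_\theta\ge q_0e^{-\rho|x|-\rho^2/2}$. Therefore

$$\Big|\frac{p\psi_v}{q_\mu\inf_\Theta q_\theta}\Big|\le C^de^{C|x|-(\beta-2)|x|^2/2},$$

and every positive power of this is integrable. Moreover, all derivatives $\partial^{\mathfrak u}$ of $p\psi_v/q_\mu$ and $px_j/q_\mu$ are bounded by $C^d$. So the growth constants are only exponential in $d$. Yet, by (b) with $r=1-\epsilon$, the constant in that theorem must be at least $d^{(1-2\epsilon)d/4-o(d)}$.

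**Remark 3.4.** Take $N$ near $C^{-d}d^{d/2}$ in Theorem 3.1. It follows that a bound $\mathcal R^*\le C^d(\log N)^{cd}/N$, valid for all $d$ and $N\ge3$, requires $c\ge1/4$.

In the proofs we assume that $d$ is large, since for bounded $d$ the range of $N$ becomes empty when $C$ is enlarged. For $w\in\mathbb C^d$ put

$$\chi_w(x)=\exp\{w\cdot x-(\beta-1)|x|^2/2\},\qquad c_\mu=\beta^{d/2}e^{-\beta|\mu|^2/2}.$$

Then $C^{-1}\le c_\mu\le C^d$ and

$$p/q_\theta=c_\mu e^{|\theta|^2/2}\chi_{\beta\mu-\theta}.\tag{3.1}$$

Let $d\eta$ be the uniform probability measure on the unit sphere. For a function $F$ of $\eta$ and of the first batch, define the Hilbert norm

$$\|F\|_{\mathcal H}^2=\mathbb E\int|F(\eta)|^2\,d\eta .$$

By admissibility, this norm does not depend on $\mu$.

### 3.1. Ridge functions with an unknown direction

Call $g$ a *profile* if it is integrable on $\mathbb R$ and

$$g(y)=\mathbb Ee^{-\tau y^2/2},$$

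where $\tau>0$ is a random variable with $\mathbb E\tau<\infty$ and $\mathbb P(\tau>t)\ge e^{-ct}$ for some $c$ and all $t>0$. Profiles are Gaussian scale mixtures (see [1]) that include arbitrarily narrow Gaussians. We use three examples, each with $b>0$.

1. The function $1/(1+y^2/b^2)$ is a profile, with $\tau$ exponential of mean $2/b^2$.
2. The function $\operatorname{sech}(by)$ is a profile, with $\tau$ the exit time of a Brownian motion $\mathsf B$ from $[-b,b]$. Optional stopping of the martingale $e^{\pi^2t/(8b^2)}\cos(\pi\mathsf B_t/(2b))$ gives $\mathbb P(\tau>t)\ge e^{-\pi^2t/(8b^2)}$.
3. The function $\operatorname{sech}^2(by)$ is a profile, with $\tau$ the sum of two independent such exit times.

The next proof averages over directions, as in Beck's lower bound for spherical caps [2], and uses the positivity argument of Welch [18].

**Lemma 3.5.** *For every profile $g$ there is $C=C(g,\beta)$ such that every admissible scheme satisfies*

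$$\big\|\nu_1\big(\chi_0(x)\,g(\eta\cdot x)\big)\big\|_{\mathcal H}\ge C^{-d}N^{-1/2}\qquad\text{whenever}\quad N\le C^{-d}d^{d/2}.$$

*Proof.* Write $Z_i=X_i^1$ and

$$S(\eta)=\frac1N\sum_i\chi_0(Z_i)\,g(\eta\cdot Z_i).$$

The Gaussian integral of $\chi_0(x)g(\eta\cdot x)$ does not depend on $\eta$. Hence the squared norm in the lemma is at least $\mathbb E\operatorname{Var}_\eta S$. We bound this variance for fixed $Z_1,\dots,Z_N$.

*Step 1: a series for the variance.* Let $G\sim\mathcal N(0,I_d)$ be independent of $\tau$. Define finite positive measures

$$\mathfrak m_i(A)=\frac{\chi_0(Z_i)}N\,\mathbb E_{\tau,G}\Big[\sqrt{2\pi/\tau}\;\mathbf 1_A\big(Z_i+G/\sqrt\tau\big)\Big],\qquad \mathfrak m=\sum_i\mathfrak m_i .$$

The image of $\mathfrak m$ under $y\mapsto\eta\cdot y$ has density $N^{-1}\sum_i\chi_0(Z_i)g(\,\cdot-\eta\cdot Z_i)$. This density is continuous, is at most $1$, and equals $S(\eta)$ at zero.

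Let $\varphi_\varepsilon$ be the $\mathcal N(0,\varepsilon)$ density and write $\hat y=y/|y|$. Evaluating a bivariate normal density at the origin gives

$$\mathbb E_G\Big(\int\varphi_\varepsilon(G\cdot y)\,\mathfrak m(dy)\Big)^2=\frac1{2\pi}\iint\frac{\mathfrak m(dy)\,\mathfrak m(dy')}{\sqrt{(|y|^2+\varepsilon)(|y'|^2+\varepsilon)-(y\cdot y')^2}} .$$

As $\varepsilon\downarrow0$, the inner integral on the left tends to $S(\hat G)/|G|$ and is bounded by $1/|G|$. Note that $\mathbb E|G|^{-2}=1/(d-2)$. Use dominated convergence on the left and monotone convergence on the right, and then expand $(1-(\hat y\cdot\hat y')^2)^{-1/2}$. This yields

$$\int S^2d\eta=\frac{d-2}{2\pi}\sum_{j\ge0}4^{-j}\binom{2j}jA_j,\qquad A_j=\iint(\hat y\cdot\hat y')^{2j}\,\frac{\mathfrak m(dy)\,\mathfrak m(dy')}{|y||y'|}.\tag{3.2}$$

Since $0\le S\le1$, the term $j=0$ shows that $A_0\le2\pi/(d-2)\le1$.

The same derivation applies to the average of $\mathfrak m$ over all rotations. Averaging replaces $S$ by its mean and $A_j$ by $A_0U_j$, where $U_j=\int\eta_1^{2j}d\eta$. Subtracting the two identities gives

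$$\operatorname{Var}_\eta S=\frac{d-2}{2\pi}\sum_{j\ge0}4^{-j}\binom{2j}j(A_j-A_0U_j).$$

Every term is nonnegative, because

$$A_j-A_0U_j=\Big|\int\hat y^{\otimes2j}\,\frac{\mathfrak m(dy)}{|y|}-\sqrt{A_0}\int\eta^{\otimes2j}d\eta\Big|^2 .$$

Keep only $j=d^2$ and use $4^{-j}\binom{2j}j\ge1/(2\sqrt j)$. Then

$$12\pi\operatorname{Var}_\eta S\ge A_{d^2}-U_{d^2}.\tag{3.3}$$

*Step 2: the uniform term.* From $(\log\Gamma)'(x)\ge\log(x-1/2)$ we get $\Gamma(j+d/2)\ge j^{(d-1)/2}\,\Gamma(j+1/2)$. With $j=d^2$, this gives

$$U_{d^2}=\frac{\Gamma(d/2)\,\Gamma(j+1/2)}{\sqrt\pi\,\Gamma(j+d/2)}\le d^{d/2}d^{-(d-1)}=d^{1-d/2}.$$

*Step 3: the diagonal terms.* Call $i$ good if $\sqrt d/2\le|Z_i|\le2\sqrt d$. By Markov's inequality for $|Z_i|^2$ and $|Z_i|^{-2}$, each index is good with probability at least $1/4$.

Let $i$ be good, so that $\chi_0(Z_i)\ge C^{-d}$. The Cauchy–Schwarz inequality gives

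$$\mathbb E[\tau^{-1/2};\ \tau>d]\ge\mathbb P(\tau>d)^2/\mathbb E\tau^{1/2}\ge C^{-d}.$$

Also $\mathbb P(|G|\le2\sqrt d)\ge3/4$. Hence $\mathfrak m_i$ gives mass at least $C^{-d}/N$ to the ball of radius $2$ about $Z_i$.

For $y,y'$ in that ball we have $|y|,|y'|\le3\sqrt d$ and $|\hat y-\hat y'|\le8/|Z_i|\le16/\sqrt d$. Thus

$$(\hat y\cdot\hat y')^{2d^2}\ge(1-128/d)^{2d^2}\ge C^{-d}.$$

So $\mathfrak m_i\otimes\mathfrak m_i$ contributes at least $C^{-d}/N^2$ to $A_{d^2}$, and all other contributions are nonnegative. Taking expectations in (3.3) gives

$$12\pi\,\mathbb E\operatorname{Var}_\eta S\ge C^{-d}N^{-1}-d^{1-d/2}.$$

The lemma follows on enlarging $C$. $\square$

### 3.2. Isolating the first batch

The weights of the first batch depend on that batch through $\hat\theta_2,\dots,\hat\theta_T$. We must rule out that this feedback cancels its error. For the mixture weights,

$$V_1(y)=\frac1{1+(T-1)e^y}.$$

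**Lemma 3.6.** *Consider any admissible scheme, and let $\delta=\max\{\mathcal R,d^{-d}\}$. For all $|\mu|\le\rho$ and $|w|\le\rho$,*

$$\big\|\nu_1\big(\chi_w(x)\,V_1(\mu\cdot x-|\mu|^2/2)\big)\big\|\le C^d\delta ,$$

*where $C$ depends only on $T,\rho,\beta$.*

*Proof.* Fix $\mu$ and put $R=1+(\beta+1)\rho$. For a random entire function $F$ on $\mathbb C^d$, the sub-mean-value inequality on balls of radius $b$ gives

$$\Big\|\sup_{|v|\le b}|F(v)|\Big\|\le2^d\sup_{|v|\le2b}\|F(v)\|.\tag{3.4}$$

*Step 1: a bound uniform in $v$.* By (2.2), (3.1) and $W_t\le1$,

$$\|\mathcal E(\psi_v)\|\le2T\sup_{\theta\in\Theta}\|p\psi_v/q_\theta\|_{L^2(q_\theta)}\le C^d\qquad\text{for }|v|\le\sqrt d .$$

For $|v|=1$, the map $\zeta\mapsto\mathcal E(\psi_{\zeta v})$ is an entire $L^2$-valued function. Its norm is at most $\delta$ for $|\zeta|\le1$ and at most $C^d$ for $|\zeta|\le\sqrt d$.

For $1\le|\zeta|\le10R$, Hadamard's three-circles theorem bounds the norm by $C^d\delta^{1-\varepsilon}$, where $\varepsilon=2\log|\zeta|/\log d$. Since $\delta\ge d^{-d}$, we have $\delta^{-\varepsilon}\le(10R)^{2d}$. Now (3.4) gives

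$$\Big\|\sup_{|v|\le5R}|\mathcal E(\psi_v)|\Big\|\le C^d\delta.\tag{3.5}$$

*Step 2: cancelling the denominator.* For $|w|\le4R$, consider the random integrand

$$\psi=\frac{\chi_w}p\sum_lq_{\hat\theta_l}=c_\mu^{-1}\sum_le^{-|\hat\theta_l|^2/2}\,\psi_{w+\hat\theta_l-\beta\mu}.$$

For each realization, $\mathcal E$ is a linear functional, and (2.2) gives $\mathcal E(\psi)=\sum_t\nu_t(\chi_w)$. By (3.5), this sum has norm at most $C^d\delta$. By (2.3), so does each summand. Applying (3.4) again gives

$$\Big\|\sup_{|w|\le2R}|\nu_t(\chi_w)|\Big\|\le C^d\delta,\qquad t=1,\dots,T.\tag{3.6}$$

*Step 3: the parameters.* Projection onto $\Theta$ does not increase the distance to $\mu$. So (3.1) gives

$$|\hat\theta_{t+1}-\mu|\le\big|\nu_t(xp/q_{\hat\theta_t})\big|\le C^d\sup_{|w|\le R}|\nabla_w\nu_t(\chi_w)| .$$

Cauchy's estimate and (3.6) now yield $\|\Delta\|\le C^d\delta$.

*Step 4: the auxiliary error.* Let $|w|\le\rho$ and $v=w-\beta\mu$, so that $|v|\le R$. By (3.1), $|p\psi_v/q_\theta|\le C^de^{b\cdot x}$ for a real vector $b$ with $|b|\le2\rho$. Under $q_\theta$, the $L^{4d}$ norm of $e^{b\cdot x}$ is $e^{b\cdot\theta+2d|b|^2}$, and that of $\rho+|x|$ is at most $C\sqrt d$. Hence $\Lambda_d\le C^d$.

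Lemma 2.4 with $n=d$, together with (3.5) and $\delta^{-1/d}\le d$, gives $\|\mathcal E^\circ(\psi_v)\|\le C^d\delta$. The first summand of $\mathcal E^\circ(\psi_v)$ is $c_\mu\nu_1(\chi_wV_1(y^*))$, so (2.3) completes the proof. $\square$

### 3.3. From the mixture weight to a profile

It remains to extract a profile from $V_1$. In general we do this through the complex poles of $V_1$.

*Proof of Theorem 3.1.* We may assume $\epsilon\le1/2$. It suffices to prove the bound for $\delta$, because $C^{-d}N^{-1/2-\epsilon}>d^{-d}$ when $N\le d^{d/2}$ and $d$ is large.

Suppose first that $T\ge3$ and $\rho\ge s_T$. Take $\mu=s_T\eta$ and $w=\mu/2$. Then

$$\chi_w(x)\,V_1(\mu\cdot x-|\mu|^2/2)=\tfrac12\chi_0(x)\operatorname{sech}(s_T\,\eta\cdot x/2).$$

Square the bound of Lemma 3.6 and integrate over $\eta$. Lemma 3.5 then gives $\delta\ge C^{-d}N^{-1/2}$, which is the case $\epsilon=0$.

Now let $T\ge2$ and $\rho>0$ be arbitrary. On the upper half-plane, define the holomorphic $\mathcal H$-valued function

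$$K(\zeta)=\nu_1\Big(\frac{\chi_0(x)}{\eta\cdot x-\zeta}\Big),\qquad\text{so that}\qquad\|K(\zeta)\|_{\mathcal H}\le\frac2{\operatorname{Im}\zeta}.$$

For $0<s\le\rho$, let

$$\zeta_s=\frac{s^2-s_T^2}{2s}+\frac{\pi\mathrm i}s .$$

Then $1/V_1(sy-s^2/2)=1-e^{s(y-\zeta_s)}$, and therefore

$$\frac1{y-\zeta_s}=-\int_0^se^{-u\zeta_s}\,e^{uy}\,V_1(sy-s^2/2)\,du .$$

In this integral $|e^{-u\zeta_s}|\le T-1$. Lemma 3.6 with $\mu=s\eta$ and $w=u\eta$ gives

$$\|K(\zeta_s)\|_{\mathcal H}\le\delta':=C^d\delta .$$

Complex conjugation and the substitution $\eta\to-\eta$ give the same bound at $-\bar\zeta_s$. If $\delta'>1$ there is nothing to prove, so assume $\delta'\le1$.

Fix $0<s_0\le\min\{\rho,1\}$ so small that $\operatorname{Re}\zeta_s\ne0$ for $s\le s_0$. Let $D$ be the union of the open horizontal segments joining $\zeta_s$ to $-\bar\zeta_s$, for $0<s<s_0$. This domain contains $\mathrm ib$ for every $b>\pi/s_0$. We have $\|K\|_{\mathcal H}\le1$ on its closure and $\|K\|_{\mathcal H}\le\delta'$ on its two sides.

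Let $\pi\vartheta(\zeta)$ be the angle that the bottom segment of $D$ subtends at $\zeta$. The function $\vartheta$ is harmonic, takes values in $[0,1]$, and equals $1$ on the open bottom segment. Hence

$$\log\|K\|_{\mathcal H}-(1-\vartheta)\log\delta'$$

is subharmonic and bounded above on $D$. It is nonpositive on the boundary, apart from the two corners and infinity. By the extended maximum principle it is nonpositive on $D$.

Since $\vartheta(\mathrm ib)\to0$ as $b\to\infty$, we can choose $b=b(T,\rho,\epsilon)$ with $\vartheta(\mathrm ib)\le\epsilon$. Then $\|K(\mathrm ib)\|_{\mathcal H}\le(\delta')^{1-\epsilon}$.

On the other hand, $b\operatorname{Im}(y-\mathrm ib)^{-1}=1/(1+y^2/b^2)$ is a profile. So Lemma 3.5 gives $\|K(\mathrm ib)\|_{\mathcal H}\ge C^{-d}N^{-1/2}$ for $N\le C^{-d}d^{d/2}$. As $1/(2(1-\epsilon))\le1/2+\epsilon$, we conclude that $\delta\ge C^{-d}N^{-1/2-\epsilon}$. $\square$

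## 4. Matching upper bounds and removal of the barrier

In this section the target need not be Gaussian.

**Theorem 4.1.** *Under Assumption 2.2 and net sampling, let $1/2\le r<\min\{3/2,1+\kappa\}$. Then*

$$\|\mathcal E(\psi)\|\le\begin{cases}C^d\,d^{(2r-1)d/4}\,N^{-r}&\text{for the mixture weights},\\[2pt] C^d\,N^{-r}&\text{for the flat and probit weights},\end{cases}$$

*where $C$ depends only on $T,\rho,B,M,k,\kappa,c_*,r$.*

*Proof.* Choose $r'$ and $\gamma$ with $r<r'<\min\{3/2,1+\gamma\}$ and $\gamma<\kappa$. Let $f\in\{\psi,h_1,\dots,h_d\}$, $\theta\in\Theta$, and $b\in\mathbb R^d$ with $|b|\le\rho$. By Leibniz's rule and $k<2$, the function

$$z\mapsto e^{b\cdot(\theta+z)}(pf/q_\theta)(\theta+z)$$

has $S_\gamma$ norm at most $C^d$. Condition on the earlier batches and apply Lemma 2.3. This gives

$$\Big\|\nu_t\Big(e^{(b+\mathrm i\xi)\cdot x}\frac{pf}{q_{\hat\theta_t}}\Big)\Big\|\le C^dN^{-r}\big(1+|\xi|/\sqrt d\big)^{(r-1/2)d},\tag{4.1}$$

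and the same bound with $r'$ in place of $r$. The case $b=\xi=0$ proves the claim for flat weights. It also gives $\|\Delta\|\le C^dN^{-r'}$.

Fix $n\ge2$ with $r'(1-1/n)\ge r$. Assumption 2.2 gives $\Lambda_n\le C^d$, so Lemma 2.4 yields

$$\|\mathcal E(\psi)-\mathcal E^\circ(\psi)\|\le C^dN^{-r}.\tag{4.2}$$

It remains to bound $\mathcal E^\circ$. By symmetry, $V_t=(1-V_1)/(T-1)$ for $t\ge2$. Put $\zeta=1/2+\mathrm i\omega$ and $L(\omega)=\int V_1(y)e^{\zeta y}dy$. For the mixture weights,

$$L(\omega)=\frac{\pi(T-1)^{-\zeta}}{\cosh\pi\omega},\qquad\text{so}\qquad|L(\omega)|\le Ce^{-\pi|\omega|}.$$

For the probit weights, $V_1(y)=\mathbb P(G_1-\max_{l\ge2}G_l>y)$. Hence

$$L(\omega)=\zeta^{-1}e^{\zeta^2/2}\,\mathbb Ee^{-\zeta\max_{l\ge2}G_l},\qquad\text{so}\qquad|L(\omega)|\le Ce^{-\omega^2/2}.$$

In both cases Fourier inversion gives $V_1(y)=(2\pi)^{-1}\int L(\omega)e^{-\zeta y}d\omega$. Insert this in (2.5). Then use Minkowski's inequality and (4.1) with $b=-\theta^*/2$ and $\xi=-\omega\theta^*$ to get

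$$\|\mathcal E^\circ(\psi)\|\le C^dN^{-r}\Big(1+\int|L(\omega)|\big(1+|\omega|/\sqrt d\big)^{(r-1/2)d}d\omega\Big).$$

For the mixture weights, use $1+|\omega|/\sqrt d\le\sqrt d\,e^{|\omega|/d}$. Since $r-1/2<1$, the integral is at most

$$Cd^{(2r-1)d/4}\int e^{-(\pi-1)|\omega|}d\omega .$$

For the probit weights, it is at most $C\int e^{-\omega^2/2+\sqrt d|\omega|}d\omega\le C^d$. Together with (4.2), this proves the theorem. $\square$

*Proof of Corollary 3.2.* By (3.1), the functions $p\psi_v/q_\theta$ and $px_j/q_\theta$ are products of univariate factors. They satisfy Assumption 2.2 uniformly in $\mu$ and $v$, with $\kappa=0$ if $\beta=1$, and with any $\kappa\in[0,\beta-1)$ if $\beta>1$. Hence

$$\mathcal R^*\le C^dd^{(2r-1)d/4}N^{-r}\qquad\text{for every }r\in[1/2,\bar r).$$

In (a) we have $C^d=N^{o(1)}$. For $\alpha<1/2$, combine the case $r=1/2$ with Theorem 3.1 and let $\epsilon\downarrow0$. For $\alpha>1/2$, let $r\uparrow\bar r$.

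The upper bound in (b) is immediate. For the lower bound, apply Theorem 3.1 at the largest power of two not exceeding $C^{-d}d^{d/2}$. Then let $\epsilon\downarrow0$, or take $\epsilon=0$ when this is allowed. $\square$

**Remark 4.2.** In a fixed dimension, Theorem 4.1 also covers scrambled Sobol' points, with $c_*$ depending on $d$. For $\kappa\ge1/2$ it gives MAMIS the rate $N^{-3/2+\epsilon}$. That rate was observed numerically in [3], in an experiment that also adapts the covariance and so lies outside our setting.

## 5. An example: the constant integrand

The proof of Theorem 3.1 varies the integrand. The next result shows that the loss occurs for one fixed integrand, even when the target belongs to the proposal family.

**Theorem 5.1.** *Let $p=\mathcal N(\mu,I_d)$, $h(x)=x$ and $\psi\equiv1$. Let $T\ge3$, $\rho\ge s_T$ and $0<\epsilon\le1/4$, and use net sampling. There is a constant $C$ such that, whenever $C^d\le N\le C^{-d}d^{d/2}$,*

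$$\sup_{|\mu|\le\rho}\|\mathcal E(1)\|\ \begin{cases}\ \ge N^{-1/2-\epsilon}&\text{for the mixture weights},\\[2pt]\ \le N^{-1+\epsilon}&\text{for the flat and probit weights}.\end{cases}$$

*Proof.* The upper bound follows from Theorem 4.1 with $r=1-\epsilon/2$.

For the mixture weights, let $\delta_0=\sup_{|\mu|\le\rho}\|\mathcal E^\circ(1)\|$ and $\sigma(y)=1/(1+e^{-y})$. Define

$$F(s)=\nu_1\Big(\sigma\big(s\,\eta\cdot x+(s_T^2-s^2)/2\big)\Big)\in\mathcal H,\qquad0\le s\le s_T .$$

For $\mu=s\eta$, the first summand of $\mathcal E^\circ(1)$ is $F(s)/(T-1)$. So (2.3) gives $\|F(s)\|_{\mathcal H}\le(T-1)\delta_0$. Each $\eta\cdot X_i^1$ is standard normal, so $\|F^{(n)}(s)\|_{\mathcal H}\le C_n$ for every $n\ge0$, with $C_n$ independent of $d$ and $N$.

The Landau–Kolmogorov inequality on a fixed interval states that

$$\sup|f'|\le C_n(\sup|f|)^{1-1/n}\big(\sup|f|+\sup|f^{(n)}|\big)^{1/n}.$$

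Applying it to the inner products of $F$ with unit vectors gives $\|F'(s_T)\|_{\mathcal H}\le C_n\delta_0^{1-1/n}$.

Now $F'(s_T)=\nu_1\big((\eta\cdot x-s_T)\,\sigma'(s_T\,\eta\cdot x)\big)$. Its even part in $\eta$ is

$$-\frac{s_T}4\,\nu_1\big(\operatorname{sech}^2(s_T\,\eta\cdot x/2)\big).$$

Taking the even part does not increase the $\mathcal H$ norm. So Lemma 3.5 with $\beta=1$ gives $\delta_0^{1-1/n}\ge C^{-d}N^{-1/2}$.

Choose $n$ with $1/(n-1)\le\epsilon$, and use (4.2) with $r=1-\epsilon/2$. Then

$$\sup_{|\mu|\le\rho}\|\mathcal E(1)\|\ge C^{-d}N^{-1/2-\epsilon/2}-C^dN^{-1+\epsilon/2}.$$

Once $N^{\epsilon/2}\ge2C^d$, the right side is at least $2N^{-1/2-\epsilon}-N^{-1+\epsilon}\ge N^{-1/2-\epsilon}$. $\square$

The three estimators in Theorem 5.1 use the same samples and the same learned parameters. They differ only in their weights.

## 6. Conclusions

For Gaussian location proposals with means in a fixed ball and a fixed number of equal batches, the RQMC rate of MAMIS carries a constant that is factorial in the dimension. On the Gaussian problems no admissible scheme avoids it, the transition away from the MC exponent occurs at $N=d^{d/2+o(d)}$, and scrambled Niederreiter–Xing nets attain the best constant up to a factor $d^{o(d)}$. The loss comes from the poles of the mixture weight, acting on the batch drawn before anything is known about the target. Probit weights reduce the constant to $C^d$ and, by (2.1), keep the protection against large importance weights.

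Our constants $C$ are large, so the results describe growth in $d$ and do not predict errors at a given moderate dimension. We have not determined the exact exponent above the threshold. The cases where $T$ grows with $d$, where the batch sizes increase rapidly, or where the covariance is adapted are not treated here.

## Appendix A. Proof of Lemma 2.3

We use the Haar decomposition, as in Owen [11]. Put $\lambda=2r-1$ and choose $\lambda'$ with $\lambda<\lambda'<\min\{2,1+2\gamma\}$. Let $F=(e^{\mathrm i\xi\cdot z}f)\circ\Phi^{-1}$.

First let $d=1$. Let $P_\ell$ average over the dyadic intervals of length $2^{-\ell}$, and put $D_0=P_0$ and $D_\ell=P_\ell-P_{\ell-1}$. Write $\phi=\Phi'$, $u=\Phi(z)$ and $\bar u=\min\{u,1-u\}$. The Mills ratio bounds $C^{-1}\phi(z)/(1+|z|)\le\bar u\le C\phi(z)$ imply

$$\phi(z)\le C\bar u^{\lambda'}e^{\gamma z^2},\qquad 1/\phi(z)\le C\bar u^{\lambda'-2}e^{\gamma z^2}.\tag{A.1}$$

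We also have $|F|^2du=|f|^2\phi\,dz$ and $|F'|^2du=|f'+\mathrm i\xi f|^2\phi^{-1}dz$. In particular, $\|F\|_{L^2}\le C\|f\|_{S_\gamma}$.

Let $A=\lceil1+|\xi|\rceil$ and $\varepsilon=A2^{-\ell}$. Each dyadic interval of length $2^{-\ell}$ lies in $\{\bar u\le\varepsilon\}$ or in $\{\bar u\ge\varepsilon\}$. Use the trivial bound on intervals of the first kind and the Poincaré inequality on those of the second. With (A.1), this gives

$$\|F-P_\ell F\|_{L^2}^2\le\int_{\bar u\le\varepsilon}|F|^2du+4^{-\ell}\int_{\bar u\ge\varepsilon}|F'|^2du\le C\big(\varepsilon^{\lambda'}+4^{-\ell}A^2\varepsilon^{\lambda'-2}\big)\|f\|_{S_\gamma}^2 .$$

Both terms in the bracket equal $(A2^{-\ell})^{\lambda'}$. Since $\|D_\ell F\|_{L^2}\le\|F-P_{\ell-1}F\|_{L^2}$, splitting the sum at $2^\ell=A$ gives

$$\sum_{\ell\ge0}2^{\lambda\ell}\|D_\ell F\|_{L^2}^2\le A^\lambda\|F\|_{L^2}^2+C\sum_{2^\ell>A}2^{\lambda\ell}(A2^{-\ell})^{\lambda'}\|f\|_{S_\gamma}^2\le CA^\lambda\|f\|_{S_\gamma}^2 .$$

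This bounds the norm of the linear map $f\mapsto(2^{\lambda\ell/2}D_\ell F)_\ell$ between two Hilbert spaces.

In dimension $d$, the space $S_\gamma$ is the tensor product of the univariate spaces, and operator norms multiply under tensor products. Write $D_{\boldsymbol\ell}=\bigotimes_jD_{\ell_j}$ and $|\boldsymbol\ell|_1=\sum_j\ell_j$. Then

$$\sum_{\boldsymbol\ell}2^{\lambda|\boldsymbol\ell|_1}\|D_{\boldsymbol\ell}F\|_{L^2}^2\le C^d\prod_j(1+|\xi_j|)^\lambda\,\|f\|_{S_\gamma}^2\le C^d\big(1+|\xi|/\sqrt d\big)^{\lambda d}\|f\|_{S_\gamma}^2 ,\tag{A.2}$$

where the last step is the arithmetic–geometric mean inequality.

The net integrates $D_{\boldsymbol\ell}F$ exactly when $|\boldsymbol\ell|_1\le m-t_0$. The sum of the remaining components has squared $L^2$ norm at most $(2^{t_0}/N)^\lambda$ times the left side of (A.2). By (2.4), the mean square error is therefore at most $3^d(2^{t_0}/N)^{1+\lambda}$ times the right side of (A.2). Since $t_0\le c_*d$ and $1+\lambda=2r$, the lemma follows. $\square$
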